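# Finite Impulse Response System Level Synthesis without Full Actuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when state feedback can give the system $x_{t+1}=f(x_t)+Bu_t+w_t$ a finite impulse response (FIR), where $f$ is real analytic and a bounded disturbance acts on every state. It is possible if and only if feedback and a *linear* change of coordinates put the system in a feedforward form, and a subspace recursion tests this. No regularity is assumed of the controller. When the test succeeds, we parameterize all continuous time-invariant FIR closed loops. When it fails, we find the exact horizon that a polynomial system level synthesis controller needs to reach a given order. For small disturbances we prove a matching lower bound for all controllers of bounded gain. For generic $f$ with $n$ states and $m<n$ inputs, the least horizon for order $k$ is $k(\lceil n/m\rceil-1)+1$. Finally, for polynomial dynamics $f(x)+g(x)u$, the existence of an FIR closed loop is undecidable.

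## 1 Introduction

System level synthesis (SLS) designs the maps from disturbances to states and inputs, and then recovers a controller from them. These maps are often required to have a finite impulse response, which makes them finitely representable and keeps the state bounded. For linear systems the requirement is well understood: FIR maps exist exactly when every state can be steered to the origin (Wang et al., 2019; Anderson et al., 2019).

Conger et al. (2022a) constructed FIR maps for polynomial systems. Conger et al. (2022b) applied them to Taylor models of smooth systems and tuned them with neural networks. Both constructions use one actuator per state. The first paper asks for an extension to underactuated systems and for the appropriate notion of controllability. The second asks for a parameterization for dynamics $f(x)+g(x)u$. We answer the first question for constant input matrices, and show that no algorithm can answer the second in general.

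The obstruction comes from timing. The input must be chosen before the next disturbance is known. In a nonlinear system, that disturbance changes how the effects of older disturbances propagate. As a result, even a feedback linearizable system may admit no FIR closed loop.

### 1.1 Contributions

Throughout, the state is measured, the inputs are unconstrained, and a disturbance of size at most $W$ acts on every state. The first two results concern $f(x)+Bu$ with $f$ real analytic.

- **Feasibility.** We give a necessary and sufficient condition for any causal controller to achieve FIR with horizon $T$ (Theorem 2). When it holds, we parameterize all continuous time-invariant FIR closed loops by free functions (Theorem 3).
- **Sharp tradeoffs.** We compute the highest order $d_T$ to which polynomial maps of horizon $T$ can satisfy the SLS constraint. For small $W$, every controller of bounded gain retains an effect of order $W^{d_T+1}$ from disturbances more than $T$ steps old. A polynomial SLS controller attains this when $d_T\ge1$ (Theorem 4). If FIR is infeasible and the linearization is controllable, the best decay factor per step has order $W^\gamma$ for an explicit rational $\gamma$ (Theorem 6).
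- **State-dependent actuation.** Any underactuated $C^1$ system can be made infeasible by an arbitrarily small perturbation of arbitrarily high order (Theorem 8). For cubic dynamics $f(x)+g(x)u$, feasibility is undecidable (Theorem 9).

**Organization:** Section 2 fixes the setting. Section 3 treats exact FIR controllers, and Section 4 treats polynomial approximations. Section 5 considers state-dependent actuation. Section 6 gives an example.

### 1.2 Related Work

Ho (2020) characterized achievable nonlinear closed-loop maps by an operator equation and showed how to implement approximate solutions. We use that implementation. Our construction in Section 4 groups terms by the oldest disturbance they contain, as Conger et al. (2022a) do under full actuation. Neural SLS and nonlinear Youla methods parameterize stabilizing controllers around a given one (Furieri et al., 2022; Furieri, 2026; see the tutorial by Furieri et al., 2026). Their closed loops need not be FIR. We know of no earlier characterization of FIR feasibility for underactuated nonlinear systems.

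Several tools are borrowed. Our subspace recursion is the dead-beat recursion of geometric control applied to a family of matrices. It is related to robust controlled invariance (Basile and Marro, 1987) and to triangularization of switched systems by feedback (Haimovich and Braslavsky, 2011). For polynomial $f$ and no input, Theorem 2 is essentially the triangularization theorem of van den Essen and Hubbers (1996). Theorem 6 adapts the max-plus theory of cycle means (Baccelli et al., 1992) to subspaces. The use of Ramsey's theorem in Section 5 follows an idea of Naor and Stockmeyer (1995).

## 2 Preliminaries

We consider

$$x_{t+1}=F(x_t,u_t)+w_t,\qquad x_0=0,\qquad w_t\in\mathcal W=[-W,W]^n, \tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $W>0$. We write $|\cdot|$ for the maximum norm. Sections 3 and 4 use the following assumption.

**Assumption 1.** $F(x,u)=f(x)+Bu$, where $f$ is real analytic on $\mathbb R^n$, $f(0)=0$, and $B$ has rank $m$. We write $\mathcal B$ for the range of $B$.

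A *controller* is any rule that selects $u_t$ from $t$ and $x_0,\dots,x_t$. It may be time-varying or discontinuous, and it may depend on $W$. It has *gain $K$* if $|x_t|\le KW$ for all $t$ and all disturbances. Its *memory at lag* $T\geq1$ is

$$\mu_T=\sup\{|x_t(w)-x_t(w')| : t\ge T,\ w_s=w'_s\text{ for }t-T\le s<t\}.$$

The closed loop is *FIR with horizon $T$* if $\mu_T=0$.

### 2.1 FIR Closed-Loop Maps

A time-invariant *pair of horizon $T$* consists of maps

$$\Psi^x(a_1,\dots,a_T)=a_1+\psi(a_2,\dots,a_T),\qquad \Psi^u(a_1,\dots,a_T),$$

where $a_j$ stands for $w_{t-j}$. Its *residual* is

$$R(a_1,\dots,a_T)=F\big(\Psi^x(a_1,\dots,a_T),\Psi^u(a_1,\dots,a_T)\big)-\psi(a_1,\dots,a_{T-1}).$$

The pair is *achievable* if $R=0$ on $\mathcal W^T$. When $\psi(0)=0$, the SLS implementation of Ho (2020) is

$$\hat w_{t-1}=x_t-\psi(\hat w_{t-2},\dots,\hat w_{t-T}),\qquad u_t=\Psi^u(\hat w_{t-1},\dots,\hat w_{t-T}),$$

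with $\hat w_s=0$ for $s<0$. Substitution in (1) gives

$$x_t=\Psi^x(\hat w_{t-1},\dots,\hat w_{t-T}),\qquad \hat w_t=w_t+R(\hat w_{t-1},\dots,\hat w_{t-T}). \tag{2}$$

In particular, an achievable pair with $\psi(0)=0$ yields $\mu_T=0$.

We use one fact from linear algebra repeatedly. Given a chain of subspaces $U_0\subseteq U_1\subseteq\cdots$ and another subspace $U$, there is an *adapted basis*, in which each of these subspaces is spanned by basis vectors. To construct it, append the whole space to the chain. Then extend the basis of $U_{j-1}$ to $U_j$ for each $j$ in turn, using vectors of $U_j\cap U$ first.

## 3 Exact FIR Controllers

Define subspaces of $\mathbb R^n$ by

$$V_0=\{0\},\qquad V_{j+1}=\{v: Df(x)v\in V_j+\mathcal B\ \text{ for all }x\}.$$

They increase with $j$. Since $V_{j+1}$ depends only on $V_j+\mathcal B$, the sequence is constant from $j=n-m+1$ on. For polynomial $f$, each step is a linear computation with the coefficients of $Df$.

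**Theorem 2.** Under Assumption 1, the following are equivalent for every $T\ge1$ and $W>0$.

1. Some controller has $\mu_T=0$.
2. $V_T=\mathbb R^n$.
3. After an analytic static feedback and a linear change of coordinates, the state splits into blocks $x^1,\dots,x^T$, possibly empty, with
$$x^j_{t+1}=\phi_j(x_t^{j+1},\dots,x_t^T)+w_t^j,\qquad \phi_T=0.$$

Condition 2 is therefore the notion of controllability for nonlinear FIR synthesis. It does not depend on $W$, and if it holds for some $T$, it holds for $T=n-m+1$. For linear $f$ it says that every state can be steered to zero in $T$ steps. Under full actuation it holds with $T=1$.

**Proof.** *(2 ⇒ 3).* Take a basis adapted to $(V_j)$ and $\mathcal B$. Let $\Pi$ be the coordinate projection with kernel $\mathcal B$, so that $\Pi(V_j+\mathcal B)\subseteq V_j$. Integrating $Df$ along a segment gives

$$x-x'\in V_j\ \Longrightarrow\ \Pi f(x)-\Pi f(x')\in V_{j-1}. \tag{3}$$

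The feedback $Bu=-(I-\Pi)f(x)$ gives $x_{t+1}=\Pi f(x_t)+w_t$. Let block $j$ consist of the basis vectors in $V_j\setminus V_{j-1}$. Then (3) gives the stated form.

*(3 ⇒ 1).* By downward induction, block $j$ depends only on the last $T-j+1$ disturbances.

*(1 ⇒ 2).* Let $S_1=\frac12\mathcal W$. For $s\ge2$, let $S_s$ be the set of differences $x_s(w')-x_s(w)$ over sequences that differ only at time $0$. Then $S_{T+1}=\{0\}$.

Each $v\in S_s$ is the state difference at time $s$ of two such runs. Adding a common vector to $w_{s-1}$ and $w'_{s-1}$ translates both states at time $s$ by that vector. The admissible vectors include an open box. Whatever inputs the controller then applies, we obtain

$$f(x+v)-f(x)\in S_{s+1}+\mathcal B\quad\text{for all $x$ in some open box.} \tag{4}$$

We prove by downward induction on $s$ that

$$S_s\text{ is contained in countably many cosets of }V_{T+1-s}. \tag{5}$$

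Suppose this holds for $s+1$. Put $j=T-s$, and let $\varphi$ be $f$ followed by the quotient map modulo $V_j+\mathcal B$. The image $Z$ of $S_{s+1}$ in the quotient is countable.

For $v\in S_s$, the continuous function $\varphi(x+v)-\varphi(x)$ takes values in $Z$ on a box, by (4). It is therefore constant on the box, and by analyticity it is constant on $\mathbb R^n$. Since $\varphi(0)=0$, we have $\varphi(v)\in Z$ and

$$v\in G:=\{v:\varphi(x+v)=\varphi(x)+\varphi(v)\text{ for all }x\}.$$

The set $G$ is a closed subgroup of $\mathbb R^n$, so it is a countable union of cosets of a subspace $G_0$. The map $\varphi$ is additive on $G$, hence linear on $G_0$. If $v\in G_0$ and $\varphi(v)=0$, then $\varphi(x+\tau v)=\varphi(x)$ for all $x$ and all real $\tau$. Differentiating in $\tau$ gives $v\in V_{j+1}$.

Thus, within each coset of $G_0$, each level set of $\varphi$ lies in one coset of $V_{j+1}$. Only countably many cosets and levels occur, which proves (5). The set $S_1$ has positive volume, so (5) forces $V_T=\mathbb R^n$. ∎

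### 3.1 Parameterizing the Controller

**Theorem 3.** Let Assumption 1 hold, suppose $V_T=\mathbb R^n$, and let $\Pi$ be as above. For $1\le j<T$, choose any continuous function $\eta_j:\mathcal W^j\to\mathcal B\cap V_{T-j}$ that vanishes when its last argument is zero. Then

$$Bu_t=-(I-\Pi)f(x_t)+\sum_{j=1}^{T-1}\eta_j(w_{t-1},\dots,w_{t-j}) \tag{6}$$

produces a continuous achievable pair of horizon $T$ with $\psi(0)=0$. Every such pair arises from exactly one choice of the $\eta_j$.

Here past disturbances are recovered from (1), and $w_s=0$ for $s<0$. The functions $\eta_j$ are not coupled by any constraint, so they can be represented by neural networks. For every choice of weights, the state is a continuous function of the last $T$ disturbances and is therefore bounded. Under full actuation $\Pi=0$ and $\mathcal B\cap V_{T-j}=\mathbb R^n$. The partially cancelled monomials of Conger et al. (2022a) are then particular choices of $\eta_j$.

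**Proof.** Consider two runs of (6) whose disturbances agree at times $t-T,\dots,t-1$. We claim that their states at time $t-T+i$ differ by an element of $V_{T-i}$. This is trivial for $i=0$. In the step from $i$ to $i+1$, the terms $\eta_j$ with $j\le i$ agree in the two runs, and the other terms lie in $V_{T-i-1}$. The claim follows from (3), and $i=T$ gives $\mu_T=0$. The closed loop is continuous, time-invariant and at rest for zero disturbance, so it defines the required pair.

Conversely, take such a pair and set

$$\psi_j(a_1,\dots,a_j)=\psi(a_1,\dots,a_j,0,\dots,0)-\psi(a_1,\dots,a_{j-1},0,\dots,0).$$

This function takes values in $S_{j+1}$. It is continuous and vanishes at zero, so by (5) it takes values in $V_{T-j}$. Hence $\eta_j=(I-\Pi)\psi_j$ takes values in $\mathcal B\cap V_{T-j}$. Applying $I-\Pi$ to $R=0$ gives (6).

For uniqueness, (6) forces $\sum_j\eta_j=(I-\Pi)\psi$. Setting the oldest arguments to zero recovers each $\eta_j$ from this sum. ∎

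## 4 Polynomial Approximation of Closed-Loop Maps

When Theorem 2 rules out exact FIR, one can still match the dynamics to finite order. A polynomial pair is *achievable to order $k$* if it vanishes at zero and $R(a)=O(|a|^{k+1})$. This is the order of the error in a Taylor model of degree $k$.

Write $Df(x)=\sum_\alpha A_\alpha x^\alpha$ near zero, where the multi-index $\alpha$ has total degree $|\alpha|$. Fix $D$ so that the matrices with $|\alpha|\le D$ span all the $A_\alpha$. Let $\mathcal B^\perp$ be the space of row vectors $\ell$ with $\ell B=0$.

A *filtration* is a family $L_d=\operatorname{span}\{\ell_i:\omega_i\le d\}$, $d\in\mathbb R$, generated by finitely many row vectors $\ell_i$ with weights $\omega_i\in\mathbb R\cup\{\infty\}$. Define a new filtration by

$$(\mathcal TL)_d=\operatorname{span}\{\ell A_\alpha:\ \alpha\in\mathbb N^n,\ \ell\in L_{d-|\alpha|}\cap\mathcal B^\perp\}.$$

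The operator $\mathcal T$ preserves inclusions, commutes with shifts of $d$, and does not depend on the choice of linear coordinates. Let $L^0_d$ be the whole space for $d\ge0$ and zero for $d<0$. Set

$$L^{j+1}=\mathcal TL^j,\qquad d_T=\min\{d:L^T_d\ne0\}\in\{0,1,2,\dots,\infty\}.$$

By induction $\bigcup_dL^T_d=V_T^\perp$, so $d_T=\infty$ exactly when $V_T=\mathbb R^n$. Whether $d_T\ge k$ is a linear computation with the Taylor polynomial of $f$ of degree $k$.

Below, $c$ and $C$ are positive constants independent of $W$ and of the controller. The symbol $\asymp$ denotes bounds in both directions with such constants.

**Theorem 4.** Under Assumption 1, fix integers $T,k\ge1$ and a number $K\geq1$.

(a) A polynomial pair of horizon $T$ that is achievable to order $k$ exists if and only if $k\le d_T$. It can be chosen of degree at most $k$. For small $W$, its SLS implementation has gain bounded independently of $W$ and satisfies $\mu_T\le CW^{k+1}$.

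(b) If $d_T<\infty$, then for small $W$ every controller with gain $K$ satisfies $\mu_T\ge cW^{d_T+1}$.

Thus raising the degree beyond $d_T$ cannot improve the order of the residual unless the horizon also grows. When $1\le d_T<\infty$, polynomial SLS has the least memory of any controller of bounded gain, up to a constant.

The proof rests on a one-step estimate. For a filtration $L$, take a basis $\ell_1,\dots,\ell_n$ adapted to $L$ and $\mathcal B^\perp$, with weights $\omega_i=\min\{d:\ell_i\in L_d\}$. Call coordinate $i$ *unactuated* if $\ell_i\in\mathcal B^\perp$. Let $\Pi_L$ set the other coordinates to zero, so that its kernel is $\mathcal B$. For $W<1$ put

$$N_L(v)=\max_iW^{\omega_i}|\ell_iv|,\qquad W^\infty=0.$$

Then $N_L(v+b)\ge N_L(\Pi_Lv)$ for all $b\in\mathcal B$. Any other finite generating family of $L$ gives the same seminorm up to constants. Indeed, each generator of finite weight in one family is a combination of generators of no larger weight in the other.

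**Lemma 5.** Fix $L$ and $K\ge1$. For small $W$ and all $|y|,|v|\le KW$,

$$\max_{|\xi|\le W/2}N_L\big(\Pi_L[f(y+\xi+v)-f(y+\xi)]\big)\asymp N_{\mathcal TL}(v).$$

**Proof.** Fix an unactuated $\ell=\ell_i$, and put

$$p(x)=\sum_{|\alpha|\le D}(\ell A_\alpha v)x^\alpha,\qquad \|p\|=\max_{|\alpha|\le D}W^{|\alpha|}|\ell A_\alpha v|.$$

The Taylor remainder of $Df$ after degree $D$ lies in the span of the $A_\alpha$ with $|\alpha|\le D$, with coefficients that are $O(|x|^{D+1})$. Hence $|\ell Df(x)v-p(x)|\le CW\|p\|$ for $|x|\le3KW$, and

$$\ell[f(y+\xi+v)-f(y+\xi)]=\int_0^1p(\xi+y+\tau v)\,d\tau+O(W\|p\|).$$

Rescale $\xi,y,v$ by $W$. On polynomials of degree at most $D$, the averaging operator on the right is the identity plus an operator that lowers degree. It is therefore invertible. It depends continuously on $(y/W,v/W)$, which ranges over a compact set, so it and its inverse are uniformly bounded.

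By equivalence of norms on this polynomial space, the maximum modulus of the left side over $|\xi|\le W/2$ is $\asymp\|p\|$ for small $W$. Multiply by $W^{\omega_i}$ and maximize over unactuated $i$. The rows $\ell_iA_\alpha$ with weights $\omega_i+|\alpha|$ generate $\mathcal TL$, which gives the claim. ∎

**Proof of Theorem 4.** Write $N_j=N_{L^j}$ and $\Pi_j=\Pi_{L^j}$. Note that $N_0\asymp|\cdot|$.

*Lower bound.* Choose $v_1$ with $|v_1|=W/2$ and $N_T(v_1)\ge cW^{d_T+1}$. Compare two runs with $w_0=\xi_0$, $w'_0=\xi_0+v_1$ and $w_s=w_s'=\xi_s$ for $s\ge1$, where all $|\xi_s|\le W/2$. Their states at time $s$ are

$$y_s+\xi_{s-1}\quad\text{and}\quad y_s+\xi_{s-1}+v_s,$$

where $y_s$ and $v_s$ are determined before $\xi_{s-1}$ is chosen. The gain bound, applied with $\xi_{s-1}=0$, gives $|y_s|,|v_s|\le2KW$. Moreover,

$$v_{s+1}\in f(y_s+\xi_{s-1}+v_s)-f(y_s+\xi_{s-1})+\mathcal B.$$

By Lemma 5, for any fixed filtration $L$ we can choose $\xi_{s-1}$ so that

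$$N_L(v_{s+1})\ge cN_{\mathcal TL}(v_s). \tag{7}$$

Use $L=L^{T-s}$ at step $s$. This gives $\mu_T\ge|v_{T+1}|\ge cW^{d_T+1}$ and proves (b).

*Construction.* Let $k\le d_T$. Define analytic maps by $X^0=0$, $X^1(a_1)=a_1$ and, for $1\le j\le T$,

$$X^{j+1}(a_0,\dots,a_j)=X^j(a_0,\dots,a_{j-1})+\Pi_{T-j}\big[f(X^j(a_1,\dots,a_j))-f(X^{j-1}(a_1,\dots,a_{j-1}))\big].$$

Each $\Pi_j$ is the identity modulo $\mathcal B$, so telescoping gives

$$X^{T+1}(a_0,\dots,a_T)-a_0-f(X^T(a_1,\dots,a_T))\in\mathcal B.$$

This vector does not depend on $a_0$. Define $B\Psi^u$ to equal it, and put $\Psi^x=X^T$. Let

$$\Delta^j(a_1,\dots,a_j)=X^j(a_1,\dots,a_j)-X^{j-1}(a_1,\dots,a_{j-1}).$$

The residual of our pair is $\Delta^{T+1}(a_0,\dots,a_T)$. When all arguments lie in $\mathcal W$, every $X^j$ is $O(W)$. Lemma 5 with $\xi=0$ then gives

$$N_{T-j}\big(\Delta^{j+1}(a_0,\dots,a_j)\big)\le CN_{T-j+1}\big(\Delta^j(a_1,\dots,a_j)\big).$$

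Therefore $|R(a)|\le CN_T(a_T)\le CW^{k+1}$. Taking $W=|a|$ shows that $R(a)=O(|a|^{k+1})$. This remains true when the pair is replaced by its Taylor polynomial of degree $k$.

*Implementation.* Take any polynomial pair achievable to order $k\geq1$. For small $W$, induction in (2) gives $|\hat w_t|\le2W$ and $|\hat w_t-w_t|\le CW^{k+1}$. Hence the gain is bounded, and

$$|x_t-\Psi^x(w_{t-1},\dots,w_{t-T})|\le CW^{k+1}.$$

This gives $\mu_T\le CW^{k+1}$. Comparing with (b) as $W\to0$ shows that $k\le d_T$, which completes (a). ∎

### 4.1 Tradeoffs

We now let the horizon grow. Take linear coordinates in which $\mathcal B$ is a coordinate subspace. Draw an edge $j\to i$ whenever $i$ is unactuated and $\partial f_i/\partial x_j\not\equiv0$. Weight the edge by the order to which this derivative vanishes at zero. Define

$$\gamma=\max_{\text{coordinates}}\ \min_{\text{cycles}}\ \frac{\text{total weight of the cycle}}{\text{number of its edges}},$$

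where the minimum is $\infty$ if there is no cycle. Weights are at most $D$, and simple cycles have at most $n-m$ edges. So the maximum is attained, and a finite $\gamma$ is rational with denominator at most $n-m$.

**Theorem 6.** Under Assumption 1, FIR is feasible for some horizon if and only if $\gamma=\infty$. If $\gamma<\infty$, the following hold for all $T\ge1$, with constants and thresholds on $W$ independent of $T$.

(a) $\gamma(T-n+m)\le d_T\le\gamma T$.

(b) For fixed $K$ and small $W$, every controller with gain $K$ has $\mu_T\ge W(cW^\gamma)^T$.

(c) If $\gamma>0$, there is a static feedback that, for small $W$, has bounded gain and $\mu_T\le W^{1-\gamma(n-m)}(CW^\gamma)^T$.

For $0<\gamma<\infty$, the best decay factor per step is therefore of order $W^\gamma$. With $A=Df(0)$, the recursion gives

$$L_0^T=\{\ell A^T:\ \ell A^iB=0\text{ for }0\le i<T\}, \tag{8}$$

where $A^T$ denotes the $T$th power. It follows from (a) that $\gamma>0$ exactly when the linearization can be steered to zero from every state.

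**Proof.** Use coordinates that attain $\gamma$. Removing cycles from a walk leaves a path with at most $n-m$ edges. If $\gamma<\infty$, every walk with $T$ edges therefore has weight at least $\gamma(T-n+m)$. If $\gamma=\infty$, there is no walk with $n-m+1$ edges.

By induction, $L^T_d$ lies in the span of those coordinates from which a walk with $T$ edges and weight at most $d$ starts. This proves the first inequality in (a). It also shows that $\gamma=\infty$ implies $d_{n-m+1}=\infty$, so that FIR is feasible.

*The second inequality.* Take an integer $0\le H\le d_T$ and put $\theta=H/T$. Let $\tilde L^j_d$ equal $L^j_d$ for $d<H$, and the whole space for $d\ge H$. Then $\mathcal T\tilde L^j\subseteq\tilde L^{j+1}$ and $\tilde L^T_{d+H}=\tilde L^0_d$. Consequently

$$Q_d=\bigcap_{j=0}^{T-1}\tilde L^j_{d+j\theta}\quad\text{satisfies}\quad(\mathcal TQ)_d\subseteq Q_{d-\theta}.$$

Use coordinates adapted to $Q$ and $\mathcal B^\perp$. All their weights $\omega_i$ are finite. If $j\to i$ is an edge of weight $e$, some row $\ell_iA_\alpha$ with $|\alpha|=e$ has a nonzero $\ell_j$ component. That row lies in $Q_{\omega_i+e-\theta}$, so $\omega_j\le\omega_i+e-\theta$. Summing around any cycle shows that its mean weight is at least $\theta$. Thus $H\le\gamma T$.

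This proves (a). It also shows that $\gamma<\infty$ makes every $d_T$ finite, so that FIR is infeasible.

*Part (b).* We construct one filtration that can be used in (7) at every step. Put

$$M^J_d=\sum_{j\ge J}L^j_{d+j\gamma},\qquad M_d=\bigcap_{J\geq1}M^J_d.$$

By (a), $M_0^J\ne0$, and $M_d^J=0$ for $d<-\gamma(n-m)$. These families jump only at multiples of $1/q$, where $q$ is the denominator of $\gamma$. For each $d$ the subspaces $M^J_d$ decrease with $J$, so they eventually equal $M_d$. Hence $M$ is a filtration and $M_0\ne0$.

Given $d$, only finitely many levels up to $d+\gamma$ matter, so choose $J$ with $M^J=M$ on all of them. Then

$$M_d\subseteq M^{J+1}_d=\sum_{j\ge J}(\mathcal TL^j)_{d+\gamma+j\gamma}\subseteq(\mathcal TM^J)_{d+\gamma}=(\mathcal TM)_{d+\gamma}.$$

It follows that $N_{\mathcal TM}\ge cW^\gamma N_M$. Let $\omega$ be the least weight of $M$, and choose $|v_1|=W/2$ with $N_M(v_1)\ge cW^{\omega+1}$. Apply (7) with $L=M$ a total of $T$ times, and use $N_M(v)\le CW^\omega|v|$. This gives (b).

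*Part (c).* Return to coordinates attaining $\gamma$, and let $\Pi$ set the actuated coordinates to zero. Apply $Bu=-(I-\Pi)f(x)$. There is no cycle of weight zero, so $\Pi Df(0)$ is nilpotent. Thus $\Pi f$ is a contraction near zero in a suitable norm, and the gain is bounded for small $W$.

Under a common disturbance, the difference of two states is multiplied at each step by an average of $\Pi Df$ over a segment. The entry for an edge of weight $e$ is $O(W^e)$, and all other entries vanish. The initial difference is $O(W)$. Expanding a product of $T$ such matrices as a sum over walks gives (c). ∎

**Corollary 7.** Under Assumption 1, fix $B$ with $1\le m<n$, and let $\nu=\lceil n/m\rceil$. For almost every choice of the linear and quadratic Taylor coefficients of $f$,

$$d_T=\Big\lfloor\frac{T-1}{\nu-1}\Big\rfloor,\qquad\gamma=\frac1{\nu-1}.$$

In particular, order $k\geq1$ is achievable if and only if $T\ge k(\nu-1)+1$.

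**Proof.** For almost every $A=Df(0)$, the matrix $A$ is invertible and $[B,AB,\dots,A^{\nu-1}B]$ has rank $n$. Choose $\ell\ne0$ with $\ell A^iB=0$ for $i\le\nu-2$. By (8), $d_T=0$ for $T\le\nu-1$, and $L_0^{\nu-1}\cap\mathcal B^\perp=0$.

The row $\ell A^{\nu-2}$ lies in $L_0^{\nu-2}\cap\mathcal B^\perp$. So $L_1^{\nu-1}$ contains the rows of the Hessian of $\ell A^{\nu-2}f$ at zero. This Hessian is nonsingular for almost every quadratic part. In that case

$$L_d^{\nu-1}\cap\mathcal B^\perp=L^0_{d-1}\cap\mathcal B^\perp\quad\text{for all }d.$$

Therefore $d_{T+\nu-1}=d_T+1$ for $T\ge1$. The value of $\gamma$ follows from Theorem 6(a). ∎

## 5 State-Dependent Actuation

We now drop Assumption 1. We first show that without full actuation, no finite Taylor model can guarantee exact FIR.

**Theorem 8.** Let $F$ be $C^1$, let $m<n$ and $k\ge0$, and put $N=3n+1$. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^n$ whose monomials have degrees between $k+1$ and $k+N^2$. For almost every $p\in\mathcal P$, no controller for $F(x,u)+p(x)$ has $\mu_T=0$, for any $T$ or $W$.

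**Proof.** Suppose $\mu_T=0$. Take $w_0=a+\xi_0$ and $w_s=\xi_s$ for $s\geq1$, with $a$ and all $\xi_s$ in $\frac12\mathcal W$. Then $y_s=x_s-\xi_{s-1}$ depends only on $a,\xi_0,\dots,\xi_{s-2}$. As $a$ varies, $y_1$ takes infinitely many values, while $y_{T+1}$ takes one.

Let $s$ be the last time at which $y_s$ takes infinitely many values for some fixed $\xi_0,\dots,\xi_{s-2}$. Fix these disturbances and a countably infinite set $\Gamma$ of the values. For each $\xi_{s-1}$, the vector $y_{s+1}$ takes finitely many values. Hence some $N$ points of $\Gamma$ lead to the same $y_{s+1}$.

There are only countably many $N$-element subsets of $\Gamma$, so one subset $\{b_1,\dots,b_N\}$ serves for infinitely many $\xi_{s-1}$. Among these choose $\zeta_1,\dots,\zeta_N$ so that the $N^2$ points $b_i+\zeta_j$ are distinct and nonzero. We obtain inputs $u_{ij}$ and vectors $z_j$ with

$$F(b_i+\zeta_j,u_{ij})+p(b_i+\zeta_j)=z_j\qquad(1\le i,j\le N). \tag{9}$$

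Evaluation of $\mathcal P$ at $N^2$ distinct nonzero points is onto. To see this, take a linear functional with distinct nonzero values at these points and interpolate with its powers. So the solutions $(p,b,\zeta,z,u)$ of (9) with distinct nonzero points form a $C^1$ manifold of dimension

$$\dim\mathcal P+3nN+mN^2-nN^2<\dim\mathcal P.$$

Its projection to $\mathcal P$ has measure zero, and it does not depend on $T$ or $W$. ∎

### 5.1 Undecidability

Theorem 2 identifies the feasible systems when the input matrix is constant. No such test exists when it depends on the state.

Call a pair *piecewise analytic* if, at each point of $\mathcal W^T$, it agrees with one of finitely many maps that are analytic on a neighborhood of $\mathcal W^T$. This includes polynomials whose coefficients are outputs of ReLU networks.

**Theorem 9.** Fix $W>0$. Consider dynamics $F(x,u)=f(x)+g(x)u$ with integer coefficients and total degree at most three, where $f(0)=0$, $Df(0)$ is nilpotent, and $g(0)$ has rank $m$. The dimensions are part of the input. The following problems are undecidable.

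(a) Does some controller have $\mu_T=0$ for some $T$?

(b) Is there an achievable polynomial pair of some horizon?

Problem (b) remains undecidable with "$C^\infty$" or "piecewise analytic" in place of "polynomial". Its least feasible horizon has no computable upper bound.

All these systems are locally stable without control, and their linearizations are already FIR. We use two published results. It is undecidable whether two integer matrices have a zero product, with repetitions allowed (Blondel and Tsitsiklis, 1997). It is also undecidable whether an integer polynomial has a root in nonnegative integers (Matiyasevich, 1970). The idea behind (b) is that the plant can force the controller to contain a lossless FIR filter. Such a filter is a pure delay, and its delay is an integer.

**Proof.** In both constructions, we give $g(0)$ rank $m$ by appending states with update $u_t$ plus a disturbance. These states feed into nothing and do not affect the arguments.

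*Part (a).* Given square integer matrices $M_0,M_1$, use scalar inputs $u,u'$, a scalar state $s$, and matrix states with the following updates. A disturbance is added to each.

$$s^+=0,\qquad S_1^+=S_2^+=0,\qquad G_1^+=Z,\qquad G_2^+=uZ,$$
$$Y^+=M_0(G_1-G_2)+M_1G_2,\qquad C_1^+=G_2-u'G_1,\qquad C_2^+=(1-u')G_2,$$
$$Z^+=sY+\big(\langle S_1,C_1\rangle+\langle S_2,C_2\rangle\big)I.$$

Here $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. If disturbances enter only $s,S_1,S_2$, then at time $t+2$,

$$Y=((1-u_t)M_0+u_tM_1)Z_t,\quad C_1=(u_t-u'_{t+1})Z_t,\quad C_2=u_t(1-u'_{t+1})Z_t. \tag{10}$$

Suppose a zero product exists. Let $u_t\in\{0,1\}$ cycle through its indices in order of application, holding each for three steps, and put $u'_{t+1}=u_t$. Once two runs have a common disturbance, their states $s,S_1,S_2$ agree, and the differences of their other states obey (10). The difference in $Z$ is then multiplied by $s_{t+2}M_{u_t}$ every three steps. It vanishes within a bounded time, and the other differences vanish two steps later.

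Suppose no zero product exists, and fix any controller. Use $w_0$ to set $Z_1=WI$, and afterwards disturb only $s,S_1,S_2$, keeping $s=W$. At times $t=1,4,7,\dots$ we keep $Z_t$ equal to a possibly empty product of $M_0,M_1$ times an invertible matrix. There are two cases.

- If $u_t=u'_{t+1}\in\{0,1\}$, then $Z_{t+3}=WM_{u_t}Z_t$.
- Otherwise $(C_1,C_2)\ne0$ at time $t+2$, by (10). These matrices are determined before we choose $w_{t+1}$. Set $S_i=\varepsilon C_i$, with a small $\varepsilon$ that makes $Z_{t+3}$ invertible.

Thus $Z_t\ne0$ at arbitrarily late times. The run with $w_0=0$ and the same later disturbances has $Z\equiv0$. Hence $\mu_T>0$ for every $T$.

*Part (b): the plant.* Let $P(\kappa_1,\dots,\kappa_l)$ be an integer polynomial of degree at most $e$, where $e\ge3$. Use a state $s_{t+1}=w^s_t$ and inputs $h^i,p^i,q^i,r^i$ for $1\le i\le l$. For each $i$, with the superscript omitted, form the expressions

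$$\begin{aligned}
E^1_t&=h_th_{t-1}-s_ts_{t-1}-p_t+p_{t-1},\\
E^2_t&=h_t-s_t+q_t-q_{t-1}-r_t+2r_{t-1}-r_{t-2},\\
E^3_t&=q_ts_{t-1}-q_{t-1}s_t.
\end{aligned}$$

Form one more expression $E^4_t$ from $P$ by replacing each monomial $\kappa_{i_0}\cdots\kappa_{i_{b-1}}$ with

$$q^{i_0}_t\cdots q^{i_{b-1}}_{t-b+1}\,s_{t-b}\cdots s_{t-e+1}.$$

Each of these $3l+1$ expressions has the form

$$E_t=\sum_\beta\prod_{j=0}^{e-1}\lambda_{\beta,j}(s_{t-j},u_{t-j}),$$

with affine functions $\lambda_{\beta,j}$ that have integer coefficients. Give each expression its own states $z$ and $z^{\beta,j}$ for $1\le j<e$. Writing $z^{\beta,e}=z$, let

$$z^{\beta,j}_{t+1}=\lambda_{\beta,j}(s_t,u_t)z_t^{\beta,j+1}+w_t^{\beta,j},\qquad z_{t+1}=s_t\sum_\beta\lambda_{\beta,0}(s_t,u_t)z_t^{\beta,1}+w^z_t.$$

This plant has the required form. Substitution gives

$$z_{t+1}=s_tE_t\,z_{t+1-e}+w_t^z+\rho_t, \tag{11}$$

where $\rho_t$ is a polynomial in finitely many recent values of $s$, $u$ and the $w^{\beta,j}$. It vanishes when the $w^{\beta,j}$ do.

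*A root gives a polynomial pair.* Suppose $P(\kappa)=0$ with nonnegative integers $\kappa_i$. Let $\sigma$ be the unit delay. For each $i$, again omitting the index, set

$$h_t=s_{t-\kappa},\qquad q_t=\kappa s_t,\qquad p_t=-\sum_{j=0}^{\kappa-1}s_{t-j}s_{t-j-1},\qquad r_t=\frac{\sigma^\kappa-1+\kappa(1-\sigma)}{(1-\sigma)^2}\,s_t.$$

The quotient is a polynomial in $\sigma$, because its numerator has a double root at $1$. All the expressions $E_t$ now vanish. By (11) and the updates of the $z^{\beta,j}$, every state and input is a polynomial in finitely many past disturbances.

*A smooth pair gives a root.* An achievable $C^\infty$ pair of horizon $T$ defines a trajectory for every two-sided disturbance sequence. Fix one expression $E$. Set all disturbances to zero except those entering $s$ and its state $z$. Replace every signal by its formal Taylor series at zero, and let a bar denote the further restriction $w^z=0$.

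By (11), $\bar z_{t+1}=s_t\bar E_t\bar z_{t+1-e}$. The two series $\bar z$ here are shifts of one another. If they were nonzero, they would have the same lowest degree, which the factor $s_t$ rules out. Hence $\bar z=0$.

Differentiating (11) with respect to $w_0^z$ now gives

$$\overline{\partial z_{1+je}/\partial w_0^z}=\prod_{i=1}^js_{ie}\bar E_{ie}.$$

The left side is zero once $je\ge T$. Formal power series have no zero divisors, so some $\bar E_t$ vanishes. By time invariance all of them do. This holds for every expression $E$.

We read off the lowest-order terms, with the inputs viewed as series in the independent variables $s_t,s_{t-1},\dots$.

- From $\bar E^3=0$, the series $q_t$ has no constant term, and its linear part is divisible by $s_t$. It therefore equals $\kappa s_t$ for some real $\kappa$.
- From the terms of degree $e$ in $\bar E^4$, these numbers satisfy $P(\kappa_1,\dots,\kappa_l)=0$.
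- From $\bar E^1=0$, the series $h_t$ has no constant term. Write its linear part as $H(\sigma)s_t$, with $\deg H<T$.
- From $\bar E^2=0$, we get $H(\sigma)\equiv1-\kappa(1-\sigma)$ modulo $(1-\sigma)^2$. Thus $H(1)=1$ and $H'(1)=\kappa$.

Let $b\le b'$ be the lowest and highest powers in $H$. In the quadratic part of $\bar E^1$, sum the coefficients of the monomials $s_\tau s_{\tau'}$ with $|\tau-\tau'|=b'-b+1$. The term $p_t-p_{t-1}$ contributes zero. The term $h_th_{t-1}$ contributes the nonzero product $H_bH_{b'}$ of the extreme coefficients. The term $s_ts_{t-1}$ can cancel it only if $b=b'$.

Hence $H=\sigma^b$ and $\kappa=b$. So $P$ has a root in $\{0,\dots,T-1\}^l$. In particular, a computable bound on the least horizon would let us decide whether $P$ has a root.

*Piecewise analytic pairs.* Achievability is the identity

$$\Psi^x(a_0,\dots,a_{T-1})=F\big(\Psi^x(a_1,\dots,a_T),\Psi^u(a_1,\dots,a_T)\big)+a_0.$$

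We show that if a piecewise analytic pair satisfies it, then so does one of its analytic branches. Otherwise each branch violates the identity almost everywhere. For any $J$ we could then choose $b_1,\dots,b_J\in\mathcal W$ such that every branch violates it on every subsequence of length $T+1$.

Color each subsequence of length $T$ by a branch that agrees with the pair there. For large $J$, Ramsey's theorem gives a subsequence of length $T+1$ whose two windows of length $T$ have the same color. That branch satisfies the identity on this subsequence, a contradiction. The smooth case therefore applies. ∎

## 6 Example

For $n,p\ge2$, consider the following chain, with a disturbance added to each equation:

$$x_1^+=x_2,\quad\dots,\quad x_{n-2}^+=x_{n-1},\qquad x_{n-1}^+=x_n+x_1^p,\qquad x_n^+=u.$$

Without disturbances it is globally feedback linearizable, using $x_n+x_1^p$ as the last coordinate. Every state can be steered to zero in $n$ steps. Nevertheless $V_1=0$, so all $V_j$ vanish. By Theorem 2, no controller achieves FIR, for any horizon or any $W>0$.

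For $1\le j\le n-1$, the space $L^j_d$ is spanned by coordinates $j+1,\dots,n$ when $0\le d<p-1$. It is the whole space when $d\ge p-1$. Arguing as in Corollary 7 gives

$$d_T=(p-1)\Big\lfloor\frac{T-1}{n-1}\Big\rfloor,\qquad\gamma=\frac{p-1}{n-1}.$$

With $n=4$ and $p=2$, a linear SLS design needs horizon $4$, while a design accurate to third order needs horizon $10$. The best decay factor per step is of order $W^{1/3}$.

If $x_1^p$ is replaced by $x_n^p$, the linearization is unchanged but the graph has no cycle. Exact FIR is then feasible with horizon $n$, for disturbances of any size.

## 7 Conclusion and Outlook

For analytic dynamics with a constant input matrix, exact FIR synthesis is possible precisely for systems with a feedforward form in linear coordinates. Outside that class, a graded version of the same recursion gives the sharp relation between horizon, polynomial order and small disturbance size. With state-dependent actuation, feasibility is undecidable, so a design method for $f(x)+g(x)u$ must restrict the class of plants or accept a residual.

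Our lower bounds use the fact that the disturbance can move the state in every direction. Disturbances confined to a subspace, output feedback, and spatial locality constraints remain to be studied.
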